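\documentclass[a4paper,leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\def\proof{{\bf Proof. }}
\def\endprf{\mbox{$\blacksquare$}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Spatially mobile savers and the optimum town}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study competitive equilibria of consumers who borrow and save in a nominal asset, relocate at a quadratic cost and leave bequests. Local wages and prices follow bounded, smooth, strictly monotone schedules, locations differ in their relative land endowments, and rents are shared equally. If initial wealth is nearly equal, we prove that every equilibrium converges, as moving costs vanish, to the utilitarian optimum of Mirrlees, at a sharp rate. Real incomes are not equalized there, so the limit is not the static spatial equilibrium. If the propensity to bequeath is below one, the convergence holds for any bounded wealth distribution after finitely many generations. If wealth is equal, the interest rate equals the discount rate and the population starts at the optimum, relocation persists in the limit and follows an incompressible flow of least action.
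\end{abstract}

\section{Introduction}\label{sec:intro}

Urban economics and the new economic geography share one notion of equilibrium: identical, freely mobile people obtain the same real income wherever they live \cite{Rob82,Kru91}. It is natural to read this static condition as a description of a dynamic economy with small moving costs. Forward-looking migration has been added to such models in \cite{Bal01} and \cite{KLR23}, among others, and consumers who both save and migrate appear in \cite{BRH21} and \cite{DG26}, where the focus is on income shocks and incomplete markets. Iordanov and Vassilev \cite{IV07} set up a frictional but deterministic model in which a consumer with a finite lifetime saves in a \textit{nominal} asset, moves continuously and leaves a bequest. They analyze one consumer facing a given wage profile and a uniform price, and point to aggregation and inheritance as uses of the model.

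This paper places a continuum of such consumers in an economy with local markets for labour and consumption, and asks whether the static equilibrium emerges as moving costs vanish. It does not. A consumer who can carry money from place to place values a wage and a price separately. He gains from earning in expensive places and spending in cheap ones, and this arbitrage equalizes the marginal utility of money rather than real income.

We work on a cube of any dimension, with bounded, smooth, strictly monotone wage and price schedules, land endowments that are not proportional, and equally shared rents. Let $\eps$ be the scale of moving costs. The main result, Theorem \ref{thm:main}, states that if initial wealth is nearly equal, then every equilibrium lies within $O(\eps^{1/4})$ of the utilitarian optimum, a dynamic form of Mirrlees's ``optimum town'' \cite{Mir72}. The exponent is sharp. In the limit, consumption differs across locations, the wage is a strictly concave function of the local price, and all consumers leave the same bequest. When the propensity to bequeath is below one, Theorem \ref{thm:dyn} removes the restriction on wealth after finitely many generations. Theorem \ref{thm:flow} goes one order further, in the case of equal wealth, an interest rate equal to the discount rate, and an initial population at the optimum. The limiting population density is then constant in time, yet people keep moving. Their paths minimize kinetic energy among all flows that preserve the density and balance each individual budget, and this minimum is the first-order welfare cost of the friction.

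Several of the ideas have a history. That a utilitarian planner treats equals unequally in space was found in \cite{Mir72} and traced to the marginal utility of income in \cite{Wil86}. Markets can remove this wedge if lotteries or insurance on discrete choices are traded \cite{Rog88,MW24}. That borrowing and saving can stand in for lotteries is the point of \cite{BOW80} and of the time averaging argument for indivisible labour in \cite{LS06}. The motive to save abroad and spend where prices are low is studied in \cite{SHY97}. To our knowledge, the convergence of spatial equilibria to the optimum town, without lotteries or redistribution between locations, has not been proved before, and neither has the description of the limiting flow.

There are three mathematical obstacles. First, the consumer's problem is not concave and equilibrium prices are only known to be measurable, so the maximum principle is not available. We replace it by a bound on the duality gap, in the spirit of \cite{AE76}, that is uniform over all bounded price fields. Second, wealth effects prevent us from assuming that equilibria are unique, so every estimate must hold for all of them. Third, the limiting flows are generalized incompressible flows in the sense of Brenier \cite{Bre89} with an extra constraint on each path, and it is not evident that one of finite energy exists.

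Section \ref{sec:model} describes the economy and section \ref{sec:exist} shows that equilibria exist. Section \ref{sec:gap} treats a single consumer with small moving costs. Section \ref{sec:opt} constructs the optimum town, section \ref{sec:conv} proves convergence to it, and section \ref{sec:flow} identifies the limiting relocation flows.

\section{The model}\label{sec:model}

Space is the cube $\Omega=[0,1]^d$. Fix $T,\rho,r,\theta>0$, numbers $\xi,\eta\ge0$ with $\xi+\eta>0$, and $\eps\in(0,1]$. Let $u(c)=c^{1-\theta}/(1-\theta)$, with $u=\log$ if $\theta=1$. A \textit{plan} $\sigma=(x,c,b)$ consists of a path $x\in H^1([0,T];\Omega)$, a bounded measurable consumption rate $c\ge0$ and a bequest $b\ge0$. As in \cite{IV07}, its utility is
\beq
J(\sigma)=\int_0^Te^{-\rho t}\big(u(c(t))-\eps\eta|\dot x(t)|^2\big)dt+e^{-\rho T}u(b).
\eeq
A \textit{price field} is a Borel map $\pi=(w,p)$, defined at every point of $[0,T]\times\Omega$, with values in a fixed rectangle $K=[w_0,w_1]\times[p_0,p_1]\subset(0,\infty)^2$. Assets earn interest at the rate $r$ and may be negative before time $T$. Thus a consumer with initial resources $y$ can afford $\sigma$ if $E_\pi(\sigma)\le y$, where
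\beq
E_\pi(\sigma)=e^{-rT}b+\int_0^Te^{-rt}\big(p(t,x(t))c(t)-w(t,x(t))+\eps\xi|\dot x(t)|^2\big)dt .
\eeq
We denote by $V_\pi(x_0,y)$ the supremum of $J$ over affordable plans with $x(0)=x_0$, and call a plan that attains it \textit{optimal}.

Location $x$ has $A(x)$ units of land for production and $B(x)$ units for the supply of consumption. If the densities of workers and of consumption there are $m$ and $n$, the wage is $W(m/A(x))$ and the price is $P(n/B(x))$. Throughout the paper we assume the following.
\begin{enumerate}
\item[(A1)] $A,B\in C^1(\Omega)$ are positive and $A/B$ is not constant.
\item[(A2)] $W,P\in C^1[0,\infty)$ have bounded derivatives, and $W'<0<P'$. The function $W$ falls from $w_1$ to $w_0$, the function $P$ rises from $p_0$ to $p_1$, and $W-w_0$ and $p_1-P$ are integrable.
\end{enumerate}
Net output and land rent, in units of the asset, are
$$F(x,m,n)=A(x)\int_0^{m/A(x)}W(s)ds-B(x)\int_0^{n/B(x)}P(s)ds,$$
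$$\Pi(x,w,p)=\sup_{m,n\ge0}\big(F(x,m,n)-wm+pn\big).$$
By (A2), $\Pi$ is nonnegative and continuous on $\Omega\times K$. It is uniformly strongly convex in $(w,p)$, since $\Pi_w=-AW^{-1}(w)$ and $\Pi_p=BP^{-1}(p)$ in the interior of $K$. Each consumer receives an equal share of the rents, with present value
$$R(\pi)=\int_0^T\!\!\int_\Omega e^{-rt}\Pi(x,\pi(t,x))\,dx\,dt .$$

There is a unit mass of consumers. Their initial location and inherited wealth $a$ have a joint law $\mu$ on $\Omega\times[0,a_1]$, and mean wealth is $\bar a$. An \textit{allocation} is a probability measure $Q$ on pairs $(a,\sigma)$ under which $(x(0),a)$ has law $\mu$ and $b$, $\int c\,dt$, $\int|\dot x|^2dt$ have finite means. Let $m_t$ be the law of $x(t)$. Define the measures $m=dt\,m_t$ and $n$ on $[0,T]\times\Omega$, the latter by $\int f\,dn=\iint f(t,x(t))c(t)\,dt\,dQ$.

A pair $(\pi,Q)$ is an \textit{equilibrium} if
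\begin{enumerate}
\item[i)] for $Q$-almost every $(a,\sigma)$, the plan $\sigma$ is optimal for the resources $a+R(\pi)$;
\item[ii)] $w=W(m^{ac}/A)$ and $p=P(n^{ac}/B)$ almost everywhere, where $m^{ac},n^{ac}$ are the densities of the absolutely continuous parts; moreover, $w=w_0$ and $p=p_1$ almost everywhere for the singular parts of $m$ and $n$, respectively.
\end{enumerate}
Condition ii) holds if and only if $\pi$ minimizes
\beq
S_Q(\pi')=R(\pi')-\int E_{\pi'}(\sigma)\,dQ \label{eq:S}
\eeq
over all price fields. Indeed, up to a constant, $S_Q(\pi')$ equals $\int e^{-rt}(\Pi(x,\pi')\,dx\,dt+w'dm-p'dn)$. This can be minimized pointwise, separately on a null set carrying the singular parts and on its complement.

The benchmark for comparison is the \textit{static spatial equilibrium}. Its defining property is that real income $(w+k)/p$ is the same at all locations, for some non-wage income $k$ that does not depend on location.

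\textbf{Remark.} The letters $C$ and $\kappa$ stand for large and small positive constants that may change from line to line. They depend on $a_1$ and the fixed data of the model, but not on $\eps$, $\mu$ or the price field. ``For small $\eps$'' means for $\eps$ below such a constant. The norm $\|\cdot\|$ is that of $L^2([0,T]\times\Omega)$. Resources always lie in $[0,y_1]$, where $y_1=a_1+\sup R$.

\section{Existence of equilibria}\label{sec:exist}

For $\lambda>0$ put $\ell_t=\lambda e^{(\rho-r)t}$ and $b(\lambda)=\ell_T^{-1/\theta}$. Among plans with a given path $x$, the unique maximizer of $J-\lambda E_\pi$ is
$$\sigma_\pi(x,\lambda)=\big(x,\ (\ell_t\,p(t,x(t)))^{-1/\theta},\ b(\lambda)\big).$$
Its cost is $D(x)b(\lambda)-I(x)$, where
\beq
\begin{split}
D(x)&=e^{-rT}+\int_0^Te^{-rt+(\rho-r)(T-t)/\theta}\,p(t,x(t))^{1-1/\theta}dt,\\
I(x)&=\int_0^Te^{-rt}\big(w(t,x(t))-\eps\xi|\dot x(t)|^2\big)dt .
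\end{split}\label{eq:DI}
\eeq
Note that $\kappa\le D(x)\le C$ and $I(x)\le Tw_1$. Since $w_0>0$, the plan of staying in place with a sufficiently small constant $c=b>0$ costs at most $-\kappa$ at all prices. We call it the \textit{reference plan} and write $\underline J$ for its utility.

\begin{lemma}\label{lem:bounds}
Let $\Sigma$ be the set of plans with $J\ge\underline J$, $C_0^{-1}\le c,b\le C_0$ and $\eps\int_0^T|\dot x|^2dt\le C_0$. For a suitable constant $C_0$, all $\pi$ and all $y\in[0,y_1]$, every affordable plan is matched or improved by an affordable plan in $\Sigma$ with the same initial location. Every optimal plan belongs to $\Sigma$, has the form $\sigma_\pi(x,\lambda)$ and exhausts the budget.
\end{lemma}
\proof It is enough to consider affordable plans with $J\ge\underline J$. For these $(c,b)\ne0$, so $y+I(x)>0$. This bounds $\eps\xi\int|\dot x|^2$. The unique best affordable plan with the path $x$ is $\sigma_\pi(x,\lambda)$ with $b(\lambda)=(y+I(x))/D(x)\le C$. Its consumption lies between $\kappa b(\lambda)$ and $Cb(\lambda)$. Hence $J\ge\underline J$ bounds $b(\lambda)$ from below and $\eps\eta\int|\dot x|^2$ from above. \endprf

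The next proof adapts Bewley's approximation argument \cite{Bew72}. The choice of a pointwise representative of the prices by local averaging follows \cite{AF09} and \cite{CMS16}.

\begin{theorem}\label{thm:exist}
An equilibrium exists for every $\mu$ and every $\eps\in(0,1]$.
\end{theorem}
\proof With uniform convergence of paths and weak $L^2$ convergence of consumption, $\Sigma$ is compact and metrizable and $J$ is upper semicontinuous on it. For continuous price fields with the uniform topology, $E_\pi(\sigma)$ is jointly lower semicontinuous.

We use two modifications of a plan $\sigma'=(x',c',b')$ with $J(\sigma')>\underline J$. To \textit{shrink} it is to multiply $(c',b')$ by a factor slightly below one. This lowers the cost strictly and the utility arbitrarily little. To \textit{shift} it to $x_0$ is to replace $x'$ by the nearest-point projection onto $\Omega$ of $x'+x_0-x'(0)$. This does not increase the speed.

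\textbf{Step 1.} Let $\mathcal P_k$ be the compact convex set of $k$-Lipschitz price fields. For $\pi\in\mathcal P_k$ optimal plans exist by Lemma \ref{lem:bounds}. The set of triples $(\pi,a,\sigma)$ with $\sigma$ optimal for $a+R(\pi)$ is closed. Indeed, a limit of such plans is affordable and its utility is at least the upper limit of their utilities. A strictly better affordable plan could be shrunk and shifted so as to beat the approximating plans.

Assign to $\pi$ the allocations on $[0,a_1]\times\Sigma$ that are supported on optimal plans. This set is convex, and it is nonempty by measurable selection. Assign to $Q$ the minimizer of $S_Q$ on $\mathcal P_k$. Both assignments have closed graphs, so the Kakutani--Fan--Glicksberg theorem gives a fixed point $(\pi_k,Q_k)$. Along a subsequence, $Q_k\to Q$ weakly, $\pi_k\to\tilde\pi$ weakly$^*$ in $L^\infty$, and $R(\pi_k)\to R_\infty$. By convexity $R_\infty\ge R(\tilde\pi)$.

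For a Lipschitz field $\pi'$ and large $k$ we have $S_{Q_k}(\pi')\ge S_{Q_k}(\pi_k)=-\bar a$. Lower semicontinuity of $E_{\pi'}$ yields
\beq
S_Q(\pi')\ge-\bar a . \label{eq:feas}
\eeq
Every price field is a limit of Lipschitz ones almost everywhere for $dt\,dx+m+n$, so \eqref{eq:feas} holds for all price fields.

\textbf{Step 2.} Put $\tau_j(t)=t/(jT)$ and
$$(w^j,p^j)(t,x)=\int_\Omega\tilde\pi\big(t,(1-\tau_j(t))x+\tau_j(t)z\big)dz .$$
Define $\pi=(\liminf_jw^j,\limsup_jp^j)$. By Lebesgue's differentiation theorem $\pi=\tilde\pi$ almost everywhere. We claim that if $(a,\sigma)$ is in the support of $Q$ and $\sigma'$ has the same initial location as $\sigma$, then
\beq
J(\sigma')>J(\sigma)\ \Longrightarrow\ E_\pi(\sigma')\ge a+R_\infty . \label{eq:quasi}
\eeq
Choose $(a_k,\sigma_k)$ in the support of $Q_k$ converging to $(a,\sigma)$. Let $x_k'$ be $x'$ shifted to the initial location of $\sigma_k$. For $z\in\Omega$, the path $(1-\tau_j)x_k'+\tau_jz$ has the same initial location and speed at most $|\dot x'|+C/j$. Take $j$ large, and then $k$ large. Combined with $(c',b')$, each of these paths beats $\sigma_k$, and therefore costs more than $a_k+R(\pi_k)$ at the prices $\pi_k$.

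Average this inequality over $z$. The prices $\pi_k$ are then integrated against densities that converge in $L^1$ as $k\to\infty$. We obtain $E_{(w^j,p^j)}(\sigma')\ge a+R_\infty-o(1)$ as $j\to\infty$, and Fatou's lemma gives \eqref{eq:quasi}.

\textbf{Step 3.} Apply \eqref{eq:quasi} to $\sigma$ with a slightly larger bequest. This gives $E_\pi(\sigma)\ge a+R_\infty\ge a+R(\pi)$ on the support of $Q$. By \eqref{eq:feas} with $\pi'=\pi$, equality holds almost surely. Thus $S_Q(\pi)=-\bar a$ is the minimum of $S_Q$, which is condition ii). An affordable plan better than $\sigma$ would contradict \eqref{eq:quasi} after shrinking, so i) holds too. \endprf

\section{Optimal plans for small moving costs}\label{sec:gap}

In this section $\pi$ is an arbitrary price field. Only its bounds matter, and the technology plays no role. Let $\phi(s)=\max_{c\ge0}(u(c)-sc)$, so that $\phi'(s)=-s^{-1/\theta}$. The value of $J-\lambda E_\pi$ at $\sigma_\pi(x,\lambda)$ is
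\beq
\begin{split}
\Psi_x(\lambda)={}&\int_0^Te^{-\rho t}\big[\ell_tw+\phi(\ell_tp)\big](t,x(t))\,dt+e^{-\rho T}\phi(\ell_T)\\
&-\eps\int_0^T(\eta e^{-\rho t}+\lambda\xi e^{-rt})|\dot x|^2dt ,
\end{split}\label{eq:Psi}
\eeq
and $\Psi_x'(\lambda)=I(x)-D(x)b(\lambda)$. Let $\Psi=\sup_x\Psi_x$, the supremum being over paths with any initial location, and put
$$\hat V(y)=\inf_{\lambda>0}\big(\Psi(\lambda)+\lambda y\big).$$
A lottery over plans whose expected cost is at most $y$ has expected utility at most $\hat V(y)$. We show that the consumer nearly attains this bound without lotteries.

\begin{theorem}\label{thm:gap}
For $y\in[0,y_1]$ the infimum is attained, and every minimizer $\lambda$ lies in $[\kappa,C]$. For small $\eps$ and every $x_0\in\Omega$,
\beq
\hat V(y)-C\sqrt\eps\le V_\pi(x_0,y)\le\hat V(y). \label{eq:gap}
\eeq
Every optimal plan $(x,c,b)$ satisfies
\beq
\Psi(\lambda)-\Psi_x(\lambda)+|b-b(\lambda)|^2\le C\sqrt\eps . \label{eq:near}
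\eeq
\end{theorem}
\proof The function $\Psi$ is finite and convex. For $\lambda\le\kappa$ we have $\Psi_x'(\lambda)+y\le-1$ for all $x$, so $\Psi(\lambda)+\lambda y$ is strictly decreasing there. The reference plan gives $\Psi(\lambda)\ge\underline J+\kappa\lambda$, while $\Psi(1)\le C$. This proves the first statement. The upper bound in \eqref{eq:gap} is immediate.

\textbf{Step 1.} Fix a minimizer $\lambda$ and put $h=\sqrt\eps$. Let $L(\sigma)=J(\sigma)+\lambda(y-E_\pi(\sigma))$, so that $L\le\hat V(y)$ on all plans. Choose paths $x^\pm$ with $\Psi_{x^\pm}(\lambda\pm h)\ge\Psi(\lambda\pm h)-h^2$, and let $\sigma^\pm=\sigma_\pi(x^\pm,\lambda\pm h)$. By \eqref{eq:Psi}, $\eps\int|\dot x^\pm|^2\le C$, so $|E_\pi(\sigma^\pm)|\le C$. Since $\lambda$ is a minimizer,
$$L(\sigma^\pm)\pm h\big(y-E_\pi(\sigma^\pm)\big)\ge\hat V(y)-h^2 .$$
It follows that
$$E_\pi(\sigma^+)\le y+h,\qquad E_\pi(\sigma^-)\ge y-h,\qquad L(\sigma^\pm)\ge\hat V(y)-Ch .$$
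Also, the two bequests differ by at most $Ch$.

\textbf{Step 2.} For $s\in[0,T]$ let $\sigma_s$ follow $\sigma^+$ before time $s$ and $\sigma^-$ afterwards, with the bequest of $\sigma^-$. Let $\sigma_s'$ do the opposite. We evaluate $J$, $E_\pi$ and $L$ on these objects by ignoring the jump at $s$.

A jump can be \textit{bridged} by making the path affine on an interval of length $h$ that contains it, keeping consumption unchanged. This lowers $J$ by at most $C\eps/h=Ch$ and raises $E_\pi$ by at most $C(h+\eps/h)=Ch$. Hence $L(\sigma_s')\le\hat V(y)+Ch$. But $L(\sigma_s)+L(\sigma_s')=L(\sigma^+)+L(\sigma^-)$, and so $L(\sigma_s)\ge\hat V(y)-Ch$ for every $s$.

The cost of $\sigma_s$ is continuous in $s$. It is at least $y-h$ for $s=0$ and at most $y+Ch$ for $s=T$. Choose $s$ with $|E_\pi(\sigma_s)-y|\le Ch$. Then $J(\sigma_s)\ge\hat V(y)-Ch$. Bridge the jump at $s$, bridge from $x_0$ at time $0$ in the same way, and reduce the bequest by $Ch$. The result is an affordable plan that proves \eqref{eq:gap}.

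Finally, an optimal plan has $E_\pi=y$, so $J-\lambda E_\pi\ge\Psi(\lambda)-C\sqrt\eps$. As the plan lies in $\Sigma$, we also have $J-\lambda E_\pi\le\Psi_x(\lambda)-\kappa|b-b(\lambda)|^2$. This gives \eqref{eq:near}. \endprf

The theorem already shows that equal real incomes do not make savers indifferent between locations, whatever the supply side of the economy may be.

\begin{cor}\label{cor:static}
Let $\pi$ be continuous and independent of time, with $(w+k)/p$ constant on $\Omega$ for some $k$. Let $\underline p$ and $\overline p$ be the extreme values of $p$. For small $\eps$, every optimal plan satisfies
$$\int_0^T\big(p(x(t))-\underline p\big)\big(\overline p-p(x(t))\big)dt\le C\sqrt\eps .$$
\end{cor}
\proof Write $w=\bar cp-k$. The bracket in \eqref{eq:Psi} is $g_t(p)=\ell_t(\bar cp-k)+\phi(\ell_tp)$, and $g_t''\ge\kappa$. Therefore
$$\max\{g_t(\underline p),g_t(\overline p)\}-g_t(p)\ge\kappa(p-\underline p)(\overline p-p).$$
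Since $\ell_t$ is monotone,
$$g_t(\overline p)-g_t(\underline p)=\ell_t\Big(\bar c\,(\overline p-\underline p)-\ell_t^{-1/\theta}\int_{\underline p}^{\overline p}s^{-1/\theta}ds\Big)$$
changes sign at most once. A path with at most one bridged jump therefore collects the above maximum at all times, up to a total loss of $C\sqrt\eps$. Now use \eqref{eq:near}. \endprf

In words, at the prices of a static equilibrium consumers desert every location other than the cheapest and the most expensive ones.

\section{The optimum town}\label{sec:opt}

Consider a planner who can move people at no cost. He chooses probability densities $m(t,\cdot)$, consumption per head $c(t,x)$ and a common bequest $b$ to maximize
\beq
\int_0^T\!\!\int_\Omega e^{-\rho t}u(c)\,m\,dx\,dt+e^{-\rho T}u(b) \label{eq:plan}
\eeq
subject to
\beq
e^{-rT}b\le\bar a+\int_0^T\!\!\int_\Omega e^{-rt}F(x,m,mc)\,dx\,dt . \label{eq:res}
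\eeq

\begin{proposition}\label{prop:opt}
The planner's problem has a unique solution $(m^*,c^*,b^*)$. Put $w^*=W(m^*/A)$, $p^*=P(m^*c^*/B)$ and $\pi^*=(w^*,p^*)$. There are $\lambda^*\in[\kappa,C]$ and a function $H$ such that, with $\ell_t=\lambda^*e^{(\rho-r)t}$,
\beq
c^*=(\ell_tp^*)^{-1/\theta},\qquad b^*=\ell_T^{-1/\theta},\qquad \ell_tw^*+\phi(\ell_tp^*)=H(\ell_t). \label{eq:foc}
\eeq
The functions $m^*,c^*$ are bounded in $C^1$ and bounded away from zero, uniformly in $\bar a\in[0,a_1]$. At each date $p^*$ and $c^*$ are nonconstant, and so is $(w^*+k)/p^*$ for every $k$.
\end{proposition}
\proof Fix $\ell>0$. The map $s\mapsto sP(s)^{1/\theta}$ is a $C^1$ diffeomorphism of $[0,\infty)$. Hence the equations $p=P(mc/B)$ and $c=(\ell p)^{-1/\theta}$ amount to $p=\tilde P(\ell^{-1/\theta}m/B)$, where $\tilde P$ rises from $p_0$ to $p_1$ with a positive continuous derivative. The function
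$$m\mapsto\ell W(m/A(x))+\phi\big(\ell\tilde P(\ell^{-1/\theta}m/B(x))\big)$$
has a negative derivative, and its limits at $0$ and $\infty$ do not depend on $x$. It takes each value $H$ between these limits at a unique $m>0$. This $m$ is $C^1$ in $(\ell,H,x)$ and has a negative derivative in $H$. As $H$ increases, $\int_\Omega m\,dx$ falls from $\infty$ to $0$. So there is a unique $H(\ell)$ for which the integral is one, and $H$ is $C^1$.

For each $\lambda>0$, taking $\ell=\ell_t$ now defines $(m,c,b)$ satisfying \eqref{eq:foc}. The right side of \eqref{eq:res} is at most $a_1+Tw_1$, while the left side tends to infinity as $\lambda\to0$. As $\lambda\to\infty$, both $b$ and $\sup c$ tend to zero, and $F\ge(w_0-p_1c)m$ keeps the right side above $\kappa$. Thus \eqref{eq:res} holds with equality for some $\lambda^*\in[\kappa,C]$. The uniform bounds follow by compactness.

For any other feasible choice we have
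$$u(c)\le H(\ell_t)+\ell_t(p^*c-w^*),\qquad u(b)\le\phi(\ell_T)+\ell_Tb,$$
$$F(x,m,mc)\le\Pi(x,\pi^*)+w^*m-p^*mc .$$
Since $e^{-\rho t}\ell_t=\lambda^*e^{-rt}$, these inequalities and \eqref{eq:res} bound \eqref{eq:plan} by
\beq
v^*=\int_0^Te^{-\rho t}H(\ell_t)dt+e^{-\rho T}\phi(\ell_T)+\lambda^*\big(\bar a+R(\pi^*)\big). \label{eq:vstar}
\eeq
By strict concavity of $u$ and $F$, equality holds exactly for $(m^*,c^*,b^*)$.

If $p^*$ were constant at some date, \eqref{eq:foc} would make $c^*$ and $w^*$ constant. Then $m^*/A$ and $m^*/B$ would be constant, contrary to (A1). So $p^*$ ranges over a nondegenerate interval. By \eqref{eq:foc}, $w^*$ is a strictly concave function of $p^*$, and hence is not affine in it. \endprf

\textbf{Remark.} The difference from the static theory is visible in elasticities. Suppose that $P(s)=s^\gamma$ on the relevant range. Equal consumption across locations makes $p$ proportional to $(m/B)^\gamma$. In contrast, \eqref{eq:foc} makes $p^*$ proportional to $(m^*/B)^{\gamma\theta/(\gamma+\theta)}$.

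We now compare an arbitrary equilibrium $(\pi,Q)$ with the optimum. Write $\Delta\pi=(\Delta w,\Delta p)=\pi-\pi^*$ and
$$\cK(x)=\int_0^Te^{-rt}|\dot x|^2dt,\qquad \cA(x)=\int_0^T(\eta e^{-\rho t}+\lambda^*\xi e^{-rt})|\dot x|^2dt .$$
For a path $x$ let $\sigma^*(x)=(x,c^*(t,x(t)),b^*)$, which is $\sigma_{\pi^*}(x,\lambda^*)$. For a plan $\sigma$ with this path, let $\cL(\sigma)$ be the amount by which $J-\lambda^*E_{\pi^*}$ falls short of its value at $\sigma^*(x)$. On $\Sigma$,
\beq
\cL(\sigma)\ge\kappa\Big(\int_0^T|c(t)-c^*(t,x(t))|^2dt+|b-b^*|^2\Big). \label{eq:Lbound}
\eeq
By \eqref{eq:Psi}, \eqref{eq:foc} and \eqref{eq:vstar},
\beq
J(\sigma)=v^*+\lambda^*\big(E_{\pi^*}(\sigma)-\bar a-R(\pi^*)\big)-\cL(\sigma)-\eps\cA(x). \label{eq:id}
\eeq

\begin{proposition}\label{prop:welfare}
In every equilibrium, $G:=S_Q(\pi^*)-S_Q(\pi)\ge\kappa\|\Delta\pi\|^2$ and
\beq
v^*-\int J\,dQ=\lambda^*G+\int(\cL+\eps\cA)\,dQ . \label{eq:welfare}
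\eeq
Moreover, for almost every $t$,
\beq
\|m_t-m^*(t,\cdot)\|_{TV}\le C\int_\Omega|\Delta w(t,x)|\,dx . \label{eq:TV}
\eeq
\end{proposition}
\proof The field $\pi$ minimizes the strongly convex functional $S_Q$, which gives the bound on $G$. Budgets are exhausted, so $S_Q(\pi)=-\bar a$, and integrating \eqref{eq:id} gives \eqref{eq:welfare}. The left side of \eqref{eq:TV} equals $2\int(m^*-m^{ac})^+dx$. Where $m^{ac}<m^*$, we have $\Delta w\ge\kappa(m^*-m^{ac})$, because $W'$ is bounded away from zero on bounded intervals. \endprf

We also need the cost of imitating the optimum at equilibrium prices. Let $q=p^*c^*-w^*$ be the local excess of spending over wages, and let $\bar q(t)=\int_\Omega qm^*dx$. By \eqref{eq:foc}, $\ell_tq=u(c^*)-H(\ell_t)$, so $q$ is nonconstant at each date. Define
$$N(x)=\int_0^Te^{-rt}\big(q(t,x(t))-\bar q(t)\big)dt,$$
$$\beta(x)=R(\pi)-R(\pi^*)+\int_0^Te^{-rt}(\Delta w-c^*\Delta p)(t,x(t))\,dt .$$
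Equality in \eqref{eq:res} means that $e^{-rT}b^*+\int_0^Te^{-rt}\bar q\,dt=\bar a+R(\pi^*)$. Consequently
\beq
\begin{split}
J(\sigma^*(x))&=v^*+\lambda^*\big(N(x)+\eps\xi\cK(x)\big)-\eps\cA(x),\\
\zeta(x)&:=\bar a+R(\pi)-E_\pi(\sigma^*(x))=\beta(x)-N(x)-\eps\xi\cK(x).
\end{split}\label{eq:imit}
\eeq
If a random path $X$ has density $m^*(t,\cdot)$ at every $t$, then $\Ex\beta(X)$ equals
\beq
\beta_0:=\int_0^T\!\!\int_\Omega e^{-rt}\big(\Pi(x,\pi)-\Pi(x,\pi^*)+m^*\Delta w-m^*c^*\Delta p\big)dx\,dt\ge0 . \label{eq:beta0}
\eeq
The sign follows from the definition of $\Pi$.

\section{Convergence of equilibria}\label{sec:conv}

\subsection{Nearly equal wealth}

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ with the following property. If $|a-\bar a|\le\delta$ $\mu$-almost surely and $\eps$ is small, then every equilibrium satisfies
\beq
\begin{split}
\|\pi-\pi^*\|^2&+\int_0^T\|m_t-m^*(t,\cdot)\|_{TV}^2\,dt\\
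&+\int\Big(\int_0^T|c(t)-c^*(t,x(t))|^2dt+|b-b^*|^2\Big)dQ\le C\sqrt\eps .
\end{split}\label{eq:main}
\eeq
If, in addition, $\mu$ is fixed and $m_0\ne m^*(0,\cdot)$, then $\eps^{-1/2}\|\pi-\pi^*\|^2$ stays bounded away from zero as $\eps\to0$.
\end{theorem}
\proof \textbf{Step 1.} We construct a lottery for each wealth level. Put
$$\psi=\frac{q-\bar q}{\int_0^T\!\int_\Omega e^{-rt}(q-\bar q)^2m^*dx\,dt},\qquad m^a=m^*\big(1+(a-\bar a)\psi\big).$$
The denominator is positive and depends continuously on $\lambda^*\in[\kappa,C]$, so $\psi$ is bounded in $C^1$. For small $\delta$, each $m^a(t,\cdot)$ is a probability density, and $m^a$ is bounded in $C^1$ and bounded away from zero.

Let $\Phi_t$ be the map of the cube given by the successive conditional quantile functions of $m^a(t,\cdot)$. By the implicit function theorem, $|\partial_t\Phi_t|\le C$. If $Y$ is uniform on $\Omega$, the path $X(t)=\Phi_t(Y)$ therefore has speed at most $C$ and density $m^a(t,\cdot)$ at time $t$. It satisfies
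$$\Ex N(X)=a-\bar a,\qquad \Ex\beta(X)=\beta_0+(a-\bar a)\chi,$$
where $\chi=\int_0^T\!\int_\Omega e^{-rt}(\Delta w-c^*\Delta p)\psi m^*dx\,dt$. The number $\chi$ does not depend on $a$, and $|\chi|\le C\|\Delta\pi\|\le C$.

\textbf{Step 2.} By \eqref{eq:imit} and \eqref{eq:beta0},
$$a+R(\pi)-\Ex E_\pi(\sigma^*(X))\ge(a-\bar a)\chi-C\eps .$$
Add $e^{rT}((a-\bar a)\chi-C\eps)$ to the bequest in $\sigma^*(X)$. For small $\delta$ and $\eps$ the bequest stays above $b^*/2$, and the resulting lottery has expected cost at most $a+R(\pi)$. Since $e^{(r-\rho)T}u'(b^*)=\lambda^*$, Taylor's formula and \eqref{eq:imit} give
\beq
\hat V(a+R(\pi))\ge v^*+\lambda^*(a-\bar a)(1+\chi)-C\delta^2\|\Delta\pi\|^2-C\eps . \label{eq:lot}
\eeq
By Theorem \ref{thm:gap}, a consumer with wealth $a$ obtains at least this much, less $C\sqrt\eps$. The term linear in $a-\bar a$ has mean zero. Proposition \ref{prop:welfare} now yields
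$$\kappa\|\Delta\pi\|^2+\int(\cL+\eps\cA)\,dQ\le C\delta^2\|\Delta\pi\|^2+C\sqrt\eps .$$
Choose $\delta$ so that $C\delta^2\le\kappa/2$. Then \eqref{eq:main} follows from \eqref{eq:Lbound} and \eqref{eq:TV}.

\textbf{Step 3.} The last inequality also gives $\int\cA\,dQ\le C\eps^{-1/2}$. Suppose that $m_0\ne m^*(0,\cdot)$, and take a $1$-Lipschitz function $f$ whose integrals under these two measures differ. By the Cauchy--Schwarz inequality,
$$\Big|\int f\,dm_t-\int f\,dm_0\Big|\le C(t/\sqrt\eps)^{1/2}.$$
Hence there is $\kappa_\mu>0$ such that $\|m_t-m^*(t,\cdot)\|_{TV}\ge\kappa_\mu$ for $t\le\kappa_\mu\sqrt\eps$. By \eqref{eq:TV}, $\|\Delta w\|^2\ge\kappa\kappa_\mu^3\sqrt\eps$. \endprf

\textbf{Remark.} No transfers between locations are made, and consumers with equal wealth have equal lifetime utility in the limit. The unequal consumption prescribed by the optimum is financed by each consumer's own saving. Small differences in inherited wealth are absorbed entirely by the time spent in different places, and disappear from bequests.

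\subsection{Successive generations}

Let each generation start from the law of $(x(T),b)$ in an equilibrium of the previous one, and let it receive the rents of its own lifetime. A \textit{dynastic equilibrium} is any sequence of equilibria linked in this way. Put
$$D_0=e^{-rT}+\min\{p_0^{1-1/\theta},p_1^{1-1/\theta}\}\int_0^Te^{-rt+(\rho-r)(T-t)/\theta}dt .$$
By \eqref{eq:DI}, $D(x)\ge D_0$, so $1/D_0$ bounds the propensity to bequeath along any path. If $\rho>r$, then $D_0>1$ for all sufficiently long lifetimes.

\begin{theorem}\label{thm:dyn}
Suppose that $D_0>1$. Dynastic equilibria exist for every $\mu$ and $\eps$. There is an integer $j_0$, independent of $\mu$ and $\eps$, such that for small $\eps$ the following holds. In every dynastic equilibrium, each generation $j\ge j_0$ satisfies \eqref{eq:main}, with the optimum that corresponds to its own mean wealth and with a constant independent of $j$.
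\end{theorem}
\proof By Lemma \ref{lem:bounds}, $b\le(a+\sup R+Tw_1)/D_0$. After enlarging $a_1$ once, the interval $[0,a_1]$ is therefore preserved from one generation to the next. Theorem \ref{thm:exist} can be applied repeatedly, and all constants are common to all generations.

Fix the prices of one generation, and let $\Psi_0$ be a primitive of $-D_0b(\lambda)$. The derivative of $\Psi_x-\Psi_0$ is $I(x)-(D(x)-D_0)b(\lambda)$, which is nondecreasing in $\lambda$. Hence $\Psi-\Psi_0$ is convex. If $\lambda$ is a minimizer in Theorem \ref{thm:gap} for the resources $y$, then $D_0b(\lambda)-y$ is a subgradient of $\Psi-\Psi_0$ at $\lambda$. For minimizers $\lambda<\lambda'$ belonging to $y$ and $y'$, monotonicity of subgradients gives
$$0<b(\lambda)-b(\lambda')\le(y-y')/D_0 .$$
Let $\omega_j$ be the diameter of the support of wealth in generation $j$. By \eqref{eq:near}, $\omega_{j+1}\le\omega_j/D_0+C\eps^{1/4}$. Thus $\omega_j\le a_1D_0^{-j}+C\eps^{1/4}$, which is below $\delta$ for $j\ge j_0$ and small $\eps$. Theorem \ref{thm:main} then applies. \endprf

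\section{Relocation flows in the limit}\label{sec:flow}

In this section $r=\rho$. Then $\ell_t=\lambda^*$, the functions $m^*,c^*,\pi^*,q,\bar q$ do not depend on time, and $\cA=(\eta+\lambda^*\xi)\cK$. A probability measure on $C([0,T];\Omega)$ is called a \textit{balanced flow} if
\beq
x(t)\ \text{has density}\ m^*\ \text{for every}\ t,\qquad N(x)=0\ \text{almost surely}. \label{eq:bal}
\eeq
The first condition is incompressibility. The second says that each consumer can pay for the optimal consumption along his own path. Let $\cA^*$ be the infimum of the mean of $\cA$ over balanced flows, where $\cA=\infty$ outside $H^1$.

\begin{lemma}\label{lem:loops}
There is a balanced flow whose paths have uniformly bounded speed. The infimum $\cA^*$ is attained, and $0<\cA^*<\infty$.
\end{lemma}
\proof Let $f=q-\bar q$, so that $\int fm^*=0$ and $f\not\equiv0$. We let each consumer travel around a random triangle and pause at its vertices, with pauses chosen to satisfy both conditions in \eqref{eq:bal}.

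\textbf{Step 1.} For small $\alpha>0$ put
$$\Omega_\pm=\{\pm f>\alpha\},\qquad \Omega_0=\{|f|\le\alpha\},\qquad i_\pm=\int_{\Omega_\pm}|f|m^*dx .$$
The numbers $i_\pm$ stay bounded away from zero as $\alpha\to0$. Take independent points $z_0,z_+,z_-$ with densities $m^*$ and $|f|m^*1_{\Omega_\pm}/i_\pm$. Let $\Gamma$ be the occupation measure of a tour of their triangle in which each side is traversed affinely in time $1/3$.

A fixed convex combination of two independent points with densities at most $C$ has density at most $2^dC$. Hence $\Ex\Gamma\le Cm^*$, with $C$ independent of $\alpha$. For small $\alpha$ we can write
$$m^*-\alpha\,\Ex\Gamma=gm^*,\qquad 1/2\le g\le1 .$$

\textbf{Step 2.} Define
$$\tau_0=g(z_0)1_{\Omega_0}(z_0),\qquad \omega=\alpha\int f\,d\Gamma+\tau_0f(z_0).$$
Then $|\omega|\le C\alpha$. Write $\omega^+,\omega^-$ for the positive and negative parts of $\omega$, and put
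$$s_\pm=i_\pm g(z_\pm)-\Ex[\omega^\mp\mid z_\pm].$$
For small $\alpha$, which we now fix, $s_+$ and $s_-$ are positive. They are independent, and they have a common mean $\bar s$, because
$$\Ex s_+-\Ex s_-=\int_{\Omega_+\cup\Omega_-}fgm^*dx+\Ex\omega=\int_\Omega fm^*dx=0 .$$
Now set
$$\tau_\pm=\frac{\omega^\mp+s_+s_-/\bar s}{|f(z_\pm)|},\qquad \mathsf M=\alpha\Gamma+\tau_0\delta_{z_0}+\tau_+\delta_{z_+}+\tau_-\delta_{z_-}.$$
The total mass $|\mathsf M|$ is positive and bounded, and $\int f\,d\mathsf M=\omega+\omega^--\omega^+=0$. Also $\Ex[\tau_\pm\mid z_\pm]=i_\pm g(z_\pm)/|f(z_\pm)|$. So the three atoms have mean measures $gm^*1_{\Omega_0}$ and $gm^*1_{\Omega_\pm}$, and $\Ex\mathsf M=m^*$.

\textbf{Step 3.} Reweight the underlying probability by $|\mathsf M|$, whose mean is one. Tour the triangle in total travelling time $\alpha/|\mathsf M|$, and pause for $\tau_i/|\mathsf M|$ at each vertex $z_i$. This defines a path of period one with bounded speed and occupation measure $\mathsf M/|\mathsf M|$. Give it an independent uniform phase and call it $\tilde X$. Then $\tilde X(s)$ has density $m^*$ for every $s$, and $\int_0^1f(\tilde X(s))ds=0$. The law of
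$$X(t)=\tilde X\Big(\frac{1-e^{-rt}}{1-e^{-rT}}\Big)$$
is the required flow.

The sublevel sets of $\cA$ are compact and \eqref{eq:bal} is preserved under weak limits, so the infimum is attained. If it were zero, paths would be constant and $N=0$ would force $f\equiv0$. \endprf

\begin{theorem}\label{thm:flow}
Suppose that $r=\rho$, that all consumers have wealth $\bar a$, and that $m_0=m^*$. As $\eps\to0$, uniformly over all equilibria,
$$\int J\,dQ=v^*-\eps\cA^*+o(\eps),\qquad \|\pi-\pi^*\|=o(\sqrt\eps),\qquad \int\cA\,dQ\to\cA^* .$$
The laws of the equilibrium paths are tight, and each of their limit points is a balanced flow with mean action $\cA^*$.
\end{theorem}
\proof Let $y=\bar a+R(\pi)$ and $Z(x_0)=V_\pi(x_0,y)-v^*$. The function $Z$ agrees almost everywhere with the conditional mean of $J-v^*$ given $x(0)$, so it is measurable. By \eqref{eq:welfare},
\beq
-\int_\Omega Zm^*dx=\lambda^*G+\int(\cL+\eps\cA)\,dQ\ge0 . \label{eq:Z}
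\eeq
Inequality \eqref{eq:lot} holds here with $\delta=0$. Together with \eqref{eq:gap} and \eqref{eq:Z}, it gives $|Z|\le C\sqrt\eps$ everywhere. Note also that $|\beta|\le C$.

\textbf{Step 1.} Let $x$ be a path with $N(x)=0$ and $\eps\cA(x)\le\kappa$, and write $Z=Z(x(0))$. By \eqref{eq:imit}, $J(\sigma^*(x))=v^*-\eps\eta\cK(x)$. Change the bequest to the value $b'$ that makes the utility equal to $v^*+Z$. Since $u'(b^*)=\lambda^*$,
$$\lambda^*e^{-rT}(b'-b^*)\le Z+\eps\eta\cK(x)+CZ^2+C\eps^2\cA(x)^2 .$$
The new plan costs at least $y$, for otherwise a larger bequest would be affordable and would give more than $V_\pi(x(0),y)$. Thus $e^{-rT}(b'-b^*)\ge\beta(x)-\eps\xi\cK(x)$, and
$$\lambda^*\beta(x)\le Z+\eps\cA(x)+CZ^2+C\min\{1,\eps^2\cA(x)^2\}.$$
After increasing $C$, this inequality also holds when $\eps\cA(x)>\kappa$.

Integrate it against a fixed balanced flow of mean action $\cA^*$. The last term contributes $o(\eps)$ by dominated convergence, since it is at most $C\eps\cA$. Using \eqref{eq:beta0} and \eqref{eq:Z}, we obtain
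\beq
\lambda^*(\beta_0+G)+\int(\cL+\eps\cA)\,dQ\le\eps\cA^*+C\int_\Omega Z^2m^*dx+o(\eps). \label{eq:key}
\eeq
In particular, $\beta_0+\|\Delta\pi\|^2\le C\eps$.

\textbf{Step 2.} We show that $\int Z^2m^*dx=o(\eps)$. Every path $x$ satisfies
\beq
Z(x(0))\ge\lambda^*\beta(x)-\eps\cA(x)-C\zeta(x)^2 . \label{eq:low}
\eeq
For $|\zeta(x)|\le\kappa$ this follows from \eqref{eq:imit} on adding $e^{rT}\zeta(x)$ to the bequest in $\sigma^*(x)$, which makes the plan affordable. For $|\zeta(x)|>\kappa$ it holds with a larger $C$, since $Z$ and $\beta$ are bounded.

Let $X$ be the random path of Lemma \ref{lem:loops}. Fix $x_0\in\Omega$ and $M\ge1$, put $\tau=M\sqrt\eps$, and for $\tau\le T$ define
$$X'(t)=x_0+\min\{1,t/\tau\}\,(X(t)-x_0).$$
Then $\eps\cA(X')\le C\sqrt\eps/M$ and $|N(X')|+|\beta(X')-\beta(X)|\le C\tau$. Since $X(t)$ has a bounded density,
$$\Ex\beta(X)^2\le\beta_0^2+C\|\Delta\pi\|^2\le C\eps .$$
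Hence $\Ex\zeta(X')^2\le CM^2\eps$.

The paths $X$ and $X'$ agree after time $\tau$, and for $t\ge\tau/M^2$ the density of $X'(t)$ is at most $CM^{2d}$. Therefore
$$\Ex|\beta(X')-\beta(X)|\le C\tau/M^2+CM^{2d}\sqrt\tau\,\|\Delta\pi\|\le C\sqrt\eps/M+CM^{2d+1}\eps^{3/4}.$$
Apply \eqref{eq:low} to $X'$, take expectations and use $\Ex\beta(X)\ge0$:
$$Z(x_0)\ge-C\sqrt\eps/M-CM^{2d+1}\eps^{3/4}-CM^2\eps .$$
As $M$ is arbitrary, the negative part of $Z$ is $o(\sqrt\eps)$ uniformly in $x_0$. By \eqref{eq:Z}, $\int|Z|m^*dx=o(\sqrt\eps)$. Since $|Z|\le C\sqrt\eps$, the claim follows.

\textbf{Step 3.} Inequality \eqref{eq:key} now gives
\beq
\lambda^*G+\int(\cL+\eps\cA)\,dQ\le\eps\cA^*+o(\eps). \label{eq:upper}
\eeq
So the mean action is bounded and the laws of the paths are tight. By \eqref{eq:main} and continuity of paths, any limit point has density $m^*$ at every time.

For an equilibrium plan $\sigma$, we have $J(\sigma)=v^*+Z(x(0))$ and, by \eqref{eq:Lbound}, $|J(\sigma)-J(\sigma^*(x))|\le C\sqrt{\cL(\sigma)}$. The first line of \eqref{eq:imit} then yields $\int|N|\,dQ\le C\sqrt\eps$. As $N$ is bounded and continuous, every limit point is a balanced flow.

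By lower semicontinuity, $\liminf\int\cA\,dQ\ge\cA^*$ along any sequence of equilibria with $\eps\to0$. Comparison with \eqref{eq:upper} shows that $\int\cA\,dQ\to\cA^*$, that $G$ and $\int\cL\,dQ$ are $o(\eps)$, and that every limit point has mean action $\cA^*$. Proposition \ref{prop:welfare} gives the remaining statements. \endprf

Under the assumptions of the theorem, net migration vanishes in the limit but gross migration does not. Almost every consumer who starts where $q<\bar q$ later lives where $q>\bar q$, and conversely. This happens without shocks and without differences in tastes or wealth.

\textbf{Remark.} Formally, a balanced flow of least action solves
$$\ddot x-r\dot x=-\nabla\mathsf p(t,x)-\varsigma\,\nabla q(x),$$
where the pressure $\mathsf p$ enforces incompressibility and the budget multiplier $\varsigma$ is constant along each path. This has the form of the Boussinesq equations of convection, with the marginal utility of wealth in the role of temperature. We do not prove that these multipliers exist, and none of the results above depends on them.

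\end{document}
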